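\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rtot}{\mathcal{R}}
\newcommand{\sch}{\mathrm{sch}}

\title{Revenue Adequacy and Cost Recovery with High Probability in Chance-Constrained Electricity Markets with Linear Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Market prices are revenue adequate when the market administrator does not lose money, and cost recovering when no producer does. For a chance-constrained electricity market with variable renewable energy sources (VRES), Shi, Lamadrid and Zuluaga obtained both properties in expectation from prices fixed before the uncertainty is revealed. We show that prices fixed in advance can also protect realized profits. Our market has a DC network, linear costs, affine controls, and a violation tolerance $\epsilon<1/2$. We assume a mild condition that holds, for example, when the available VRES power is non-negative. Then nodal prices with both properties in expectation exist for every zero-mean error distribution, under individual or joint chance constraints, although the clearing problem may be non-convex. Let $\Rtot$ be the value, at these prices, of the balancing service sold. For normal errors, paying double for this service and charging $2\Rtot$ to the consumers gives the administrator and every generator a non-negative profit, each with probability at least $1-\epsilon$. The dispatch is unchanged. The same holds for all symmetric errors in the model of Shi et al., or under a single joint chance constraint. For log-concave errors and $\epsilon<1/4$, the factor $\ln(1/\epsilon)/(1-4\epsilon)$ suffices in place of $2$. One-bus examples show that no linear prices and lump sums, fixed in advance for an optimal dispatch, can guarantee a factor below $2$ for normal errors, or below $\ln(1/\epsilon)$ for log-concave errors.
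\end{abstract}

\section{Introduction}

A centrally cleared market must tell its participants what to do, and it must pay them enough to do it. Two requirements on the payments are standard. The administrator should collect at least what it pays out, which is called \emph{revenue adequacy}. Each producer should receive at least its cost, which is called \emph{cost recovery}. In an electricity market with variable renewable energy sources (VRES), generation is scheduled from a forecast and corrected in real time. Profits are then random, and one has to say in what sense the two requirements hold.

In \emph{stochastic} market-clearing models, the uncertainty is described by scenarios. Guarantees in expectation are given by \citet{pritchard2010} and \citet{morales2012}. \citet{zakeri2019} obtain revenue adequacy in each scenario with cost recovery in expectation, and \citet{corywright2018} obtain the opposite combination. \citet{kazempour2018} obtain both properties in each scenario, in general at the expense of a costlier dispatch. In these schemes, the real-time settlement is computed from prices that vary with the scenario.

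In \emph{robust} models, \citet{warrington2013} price affine reserve policies, and \citet{ye2017} price the uncertainty itself, crediting both generation and transmission reserves. \citet{bertsimas2023} derive prices and uplifts for robust unit commitment. \citet{looney2026} use unit-specific adders to remove current-period lost opportunity costs in a robust look-ahead dispatch. In a related rolling-window setting, \citet{chen2026} eliminate make-whole payments with a uniform price computed from the realized dispatch.

\emph{Chance-constrained optimization} (CCO) models \citep[see, e.g.,][]{bienstock2014} ask that operating limits hold with probability $1-\epsilon$. They lead to \emph{uncertainty uniform} prices, that is, prices that do not depend on the realization. Such prices have been derived from convex reformulations by \citet{kuang2018}, \citet{fang2019}, \citet{dvorkin2020} and \citet{mieth2020}, and for asymmetric reserve policies by \citet{gonzalez2021}. \citet{ratha2023} prove efficiency, cost recovery and revenue adequacy for a general forward market with second-order cone constraints. These results concern the forward settlement and expected costs.

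Our starting point is Theorem~1 of \citet{shi2021}. It provides uncertainty uniform prices that satisfy revenue adequacy and cost recovery in expectation. The theorem assumes individual chance constraints, symmetric forecast errors, and controls that respond only to the error at their own bus. Its prices include generator-specific adders. A guarantee in expectation leaves much risk: in the case study of \citet{shi2021}, the administrator's profit is normal with mean $0$ and standard deviation $303.03$, so it is negative half of the time. That article names asymmetric errors, joint chance constraints and network-wide controls as directions for further work.

\subsection{Contributions}

We work with linear costs and affine controls, under a mild condition on the VRES limits (Assumption~\ref{as:off}). The setting contains the model of \citet{shi2021}.

First, we show that the guarantee in expectation does not require a convex clearing problem. It holds for every zero-mean error distribution, for every grouping of the limits into joint chance constraints, and for network-wide controls. The prices are the same for all participants at a bus, they need no surcharge, and they come from one linear program. Marginal prices, whenever they exist, have the required property.

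Second, and mainly, we make each financial constraint hold with the same probability $1-\epsilon$ as the physical ones. Let $\Rtot$ be the value of the balancing service sold at the above prices. We keep the dispatch and the energy prices, multiply the balancing payments by a factor, and collect them from the consumers. The factor $2$ suffices for normal errors. It also suffices for all symmetric errors, either in the model of \citet{shi2021} or under a single joint chance constraint. For log-concave errors, which may be skewed, the factor $\ln(1/\epsilon)/(1-4\epsilon)$ suffices when $\epsilon<1/4$. These factors do not depend on the network or on the number of VRES.

Third, we prove worst-case lower bounds. They apply to all linear prices and lump sums fixed in advance for an optimal dispatch, including participant-specific ones. The factor $2$ is exact, and the log-concave factor is exact up to an additive term that vanishes as $\epsilon\to0$. For normal errors we find the whole trade-off. With $z_\delta$ the standard normal $(1-\delta)$-quantile, confidence $1-\delta$ costs $2(z_\delta/z_\epsilon)\Rtot$ in the worst case for $\epsilon\le\delta<1/2$. For $\delta<\epsilon$, no fixed multiple of $\Rtot$ suffices. We know of no earlier bounds of this kind. The payment for affine controls follows \citet{warrington2013} and \citet{kuang2018}. A gap between buyers' and sellers' prices is used, for a different purpose, by \citet{milgrom2025}.

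Sections~\ref{sec:prelim} and~\ref{sec:model} set up the nominal and the CCO models. Section~\ref{sec:pricing} presents the pricing scheme and the main theorem. Section~\ref{sec:case} solves a small market, from which Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:final} discusses limitations. The appendices contain a lemma on log-concave distributions and partial extensions to quadratic costs and commitment decisions.

\section{Preliminaries: Accounts and Nominal Model}
\label{sec:prelim}

Consider a connected DC network with bus set $\B$, susceptance (Laplacian) matrix $B$, and finite line capacities. Let $e_n$ be the unit vector of bus $n$, and write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. All capacities and loads are non-negative, and the total load $\sum_jL_j$ is positive.

We divide the market into \emph{accounts}. Account $k$ chooses an action vector $x_k$ subject to finitely many linear inequalities, called its \emph{limits}. An equation counts as two limits. The action produces a scheduled injection $A_kx_k\in\R^\B$, a real-time deviation $D_kx_k\in\R^\B$, and a linear cost $c_k(x_k)$. The accounts are listed in Table~\ref{tab:accounts}.

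\begin{table}[htb]
\caption{Accounts of the market. All but the network are located at a bus $n$.}
\label{tab:accounts}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llllll}
\toprule
Account & $x_k$ & $A_kx_k$ & $D_kx_k$ & $c_k(x_k)$ & Limits\\
\midrule
Generator $i$ & $(p,r^u,r^d)$ & $pe_n$ & $(r^u-r^d)e_n$ & $C_ip+C_i^ur^u$ & $p,\ p+r^u-r^d\in[0,\overline P_i]$,\\
 & & & & $\quad-C_i^dr^d$ & $r^u\in[0,\overline R_i^u]$, $r^d\in[0,\overline R_i^d]$\\
Load $j$ & $(l,s)$ & $-le_n$ & $se_n$ & $V_js$ & $l=L_j$, $s\in[0,L_j]$\\
VRES schedule & $w^{\sch}$ & $w^{\sch}e_n$ & $-w^{\sch}e_n$ & $0$ & $w^{\sch}\in[0,\overline W_n]$\\
VRES delivery & $w$ & $0$ & $we_n$ & $C_n^ww$ & $0\le w\le W_n$\\
Network $o$ & $(\vartheta^0,\vartheta)$ & $-B\vartheta^0$ & $-B(\vartheta-\vartheta^0)$ & $0$ & line capacities at $\vartheta^0$ and $\vartheta$,\\
 & & & & & $\vartheta^0_1=\vartheta_1=0$\\
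\bottomrule
\end{tabular}
\end{table}

Here $p$ is scheduled generation, $r^u$ and $r^d$ are the deployed upward and downward reserves, and $s$ is load curtailment. The scheduled and real-time voltage angles are $\vartheta^0$ and $\vartheta$. The VRES generator at bus $n$ holds two accounts: it schedules $w^{\sch}$, and it delivers $w$ out of the available power $W_n$. The administrator holds the network account.

The nominal model minimizes $\sum_kc_k(x_k)$ subject to the limits and to the balance equations $\sum_kA_kx_k=0$ and $\sum_kD_kx_k=0$. With the spill written as $W_n-w$, this is the nominal model of \citet{shi2021}, which goes back to \citet{morales2012}.

For a delivery account, let $P_k=\{0\}$. For every other account, let $P_k$ be the non-empty polytope defined by its limits. Then $0\in P_k$ unless $k$ is a load.

\section{Chance-Constrained Market Model}
\label{sec:model}

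Let $W_n=W_n^f+\xi_n$, where $W_n^f$ is the forecast and the error vector $\xi\in\R^\B$ has mean zero. Its distribution is otherwise arbitrary. Account $k$ follows an affine policy
\[
x_k(\xi)=x_k^0+X_k\xi,\qquad X_k\in\X_k.
\]
The set $\X_k$ of admissible controls is convex and contains $0$. Its members have zero rows for the scheduling-stage variables $p$, $l$, $w^{\sch}$ and $\vartheta^0$, so that $A_kX_k=0$. We identify an action $y$ with the constant policy equal to $y$. Under a policy, each limit reads $h(\xi)\ge0$ for an affine function $h$, its \emph{slack}.

Fix $0<\epsilon<1/2$ and a partition of all the limits into \emph{groups}. The CCO model minimizes the expected cost:
\begin{subequations}\label{eq:cco}
\begin{align}
\min\quad&\sum_kc_k(x_k^0)\label{eq:obj}\\
\text{s.t.}\quad&\sum_kA_kx_k^0=0,\qquad\sum_kD_kx_k^0=0,\qquad\sum_kD_kX_k=0,\label{eq:balance}\\
&\Prob\big(h(\xi)\ge0\text{ for all slacks $h$ in }G\big)\ge1-\epsilon\quad\text{for each group }G,\label{eq:chance}\\
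&X_k\in\X_k\quad\text{for each account }k.\label{eq:controls}
\end{align}
\end{subequations}
A \emph{dispatch} is a choice $x$ of one policy per account. Groups of size one give individual chance constraints, and a single group gives one joint chance constraint. A limit with a constant slack is a hard constraint. Problem~\eqref{eq:cco} is in general not convex.

The model of \citet{shi2021} is the following special case. The errors are symmetric, the groups have size one, and $\X_o=\{0\}$. An account at bus $n$ responds to $\xi_n$ only. The quantities $r^u$ and $s$ are non-increasing in $\xi_n$, while $r^d$ and the spill are non-decreasing. We call this case, with the symmetry requirement dropped, the \emph{local model}.

For $d\in\R^\B$, let
\[
q(d)=\min\{z:\Prob(d^\top\xi\le z)\ge1-\epsilon\}.
\]
An affine function $h(\xi)=h(0)+d^\top\xi$ is \emph{safe} if $\Prob(h(\xi)\ge0)\ge1-\epsilon$. Equivalently, $h(0)\ge q(-d)$. All slacks of a feasible dispatch are safe.

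We call $\xi$ \emph{symmetric} if $\xi$ and $-\xi$ have the same distribution. We call it \emph{elliptical} if every $d^\top\xi$ is distributed as $(d^\top\Sigma d)^{1/2}Z$, for a fixed matrix $\Sigma\succeq0$ and a fixed symmetric random variable $Z$. We call it \emph{log-concave} if it has a log-concave density on some affine subspace. Normal errors, with any covariance, have all three properties.

\begin{lemma}\label{lem:add}
A non-negative combination of safe functions $h_1,\dots,h_m$ is safe in each of the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item the functions are simultaneously non-negative with probability at least $1-\epsilon$;
\item they depend on $\xi$ only through one common linear form $d^\top\xi$;
\item $\xi$ is elliptical.
\end{enumerate}
In case (b), $-q(-d)\le q(d)$, and an affine function of $d^\top\xi$ is safe if and only if it is non-negative on $[-q(-d),q(d)]$.
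\end{lemma}

\begin{proof}
Case (a) is immediate. In case (b), the events $d^\top\xi\le q(d)$ and $d^\top\xi\ge-q(-d)$ each have probability above $1/2$. They therefore intersect, and $-q(-d)\le q(d)$. For $\beta\ge0$, the function $h_0+\beta d^\top\xi$ is safe exactly when $h_0\ge\beta q(-d)$. For $\beta\le0$, it is safe exactly when $h_0\ge-\beta q(d)$. This is non-negativity on the stated interval, which is preserved by non-negative combinations. In case (c), $q(d)=z(d^\top\Sigma d)^{1/2}$, where $z\ge0$ is the $(1-\epsilon)$-quantile of $Z$. Hence $q$ is subadditive and positively homogeneous.
\end{proof}

The next assumption ensures that a VRES generator can be turned down without violating~\eqref{eq:chance}. The local model satisfies (c).

\begin{assumption}\label{as:off}
For the delivery account at each bus $n$, at least one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
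\item $W_n\ge0$ almost surely;
\item its two limits belong to the same group;
\item the limit $w\le W_n$ forms a group by itself, and either $\xi$ is elliptical or the account may respond to $\xi_n$ only.
\end{enumerate}
\end{assumption}

The following property will take the place of convexity.

\begin{lemma}\label{lem:star}
Let Assumption~\ref{as:off} hold and let $x$ be feasible. For any $y_k\in P_k$ and $\theta_k\in[0,1]$, the policies $\theta_kx_k+(1-\theta_k)y_k$ satisfy \eqref{eq:chance} and~\eqref{eq:controls}.
\end{lemma}

\begin{proof}
We have $\theta_kX_k\in\X_k$. Consider a limit of account $k$ that is not of the form $w\le W_n$. Its slack $h$ becomes $\theta_kh$ plus a non-negative constant, so it remains non-negative wherever $h$ was. The slack $W_n-w(\xi)$ becomes
\[
\theta_k\big(W_n-w(\xi)\big)+(1-\theta_k)W_n=\big(W_n-w(\xi)\big)+(1-\theta_k)w(\xi).
\]
In case (a) of Assumption~\ref{as:off}, the left side is almost surely non-negative where the old slack was. In case (b), the right side is non-negative wherever all the old slacks of the group were. In case (c), the right side is safe by Lemma~\ref{lem:add}, and it is alone in its group.
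\end{proof}

\section{Pricing Scheme}
\label{sec:pricing}

Prices are a triple $\pi=(\lambda,\nu,\kappa)$, with one entry for each equation in~\eqref{eq:balance}. The scheduling and real-time energy prices at bus $n$ are $\lambda_n$ and $\nu_n$. The price of a unit response at bus $n$ to the error at bus $m$ is $\kappa_{nm}$. Given a feasible dispatch, define
\[
g_k(y)=\lambda^\top A_ky+\nu^\top D_ky-c_k(y),\qquad
M_k=\max_{y\in P_k}g_k(y),\qquad
R_k=\langle\kappa,D_kX_k\rangle,
\]
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Thus $g_k$ is the profit from energy, and $M_k\ge0$ unless $k$ is a load. Account $k$ sells balancing service if $R_k>0$ and buys it if $R_k<0$. By~\eqref{eq:balance}, $\sum_kR_k=0$. The value of the balancing service sold is therefore
\begin{equation}\label{eq:Rtot}
\Rtot=\sum_kR_k^+=\sum_kR_k^-.
\end{equation}

\begin{definition}\label{def:support}
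The prices $\pi$ \emph{support} a feasible dispatch $x$ if
\begin{equation}\label{eq:support}
g_k(x_k^0)+R_k\ge M_k\qquad\text{for every account }k.
\end{equation}
Let $v(b)$ be the infimum of~\eqref{eq:cco} when the right-hand sides in~\eqref{eq:balance} are replaced by $b$. The prices $\pi$ are \emph{marginal} if $v(b)\ge v(0)+\langle\pi,b\rangle-o(\|b\|)$ as $b\to0$.
\end{definition}

The gradient of $v$ at $0$, if it exists, is marginal. So are the Lagrange multipliers of~\eqref{eq:balance} when the problem is convex.

\begin{proposition}\label{prop:exist}
Let Assumption~\ref{as:off} hold.
\begin{enumerate}[label=(\roman*),nosep]
\item From any feasible dispatch $x$, one linear program yields a feasible dispatch $\hat x$ of no greater cost, together with prices that support $\hat x$. If $x$ is locally optimal, one can take $\hat x=x$.
\item Marginal prices support every optimal dispatch.
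\end{enumerate}
\end{proposition}

\begin{definition}[Pricing scheme with parameters $a\ge0$ and $0\le t\le1$]\label{def:scheme}
Let $\pi$ support $x$. The administrator settles with the generators and loads as follows.
\begin{enumerate}[label=(\roman*),nosep]
\item Scheduled injections at bus $n$ are paid $\lambda_n$ per unit, and real-time deviations are paid $\nu_n$ per unit. Withdrawals are charged at the same prices.
\item A seller of balancing service is paid $(1+a)R_k$, and a buyer is charged $(1-t)|R_k|$.
\item Load $j$ pays the surcharge $\zeta L_j$, where $\zeta=(a+t)\Rtot/\sum_{j'}L_{j'}$.
\end{enumerate}
\end{definition}

All these prices are fixed at the scheduling stage, and none depends on the identity of a participant. For $a=t=1$, the sellers of balancing service are paid double and the consumers pay for it. For every account, including the network, put
\begin{equation}\label{eq:profit}
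\widetilde R_k=R_k+aR_k^++tR_k^-=\max\{(1+a)R_k,(1-t)R_k\},\qquad
\Gamma_k(\xi)=g_k(x_k(\xi))+\widetilde R_k.
\end{equation}
For $k\ne o$, $\Gamma_k$ is the realized profit of the account, taken before the surcharge in the case of a load. We show below that $\Gamma_o$ is the administrator's realized profit.

\begin{theorem}\label{thm:main}
Let $x$ be a feasible dispatch of~\eqref{eq:cco}, let $\pi$ support $x$, and use the scheme of Definition~\ref{def:scheme}. The following hold for every account $k$.
\begin{enumerate}[label=(\roman*)]
\item For any error distribution and any $a,t$, we have $\E(\Gamma_k)\ge M_k$. This includes $a=t=0$, where there is no surcharge.
\item Let $t=1$, and let $a$ satisfy $q(d)\le a\,q(-d)$ for all $d$; for symmetric errors, $a=1$ qualifies. Suppose that $\xi$ is elliptical, or that the limits of $k$ lie in one group, or that the slacks of $k$ depend on $\xi$ through one linear form. Then
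\[
\Prob(\Gamma_k\ge M_k)\ge1-\epsilon.
\]
In the last case, the condition on $a$ is needed only for multiples $d$ of that form.
\item Let $\xi$ be log-concave, $\epsilon<1/4$, $t=1$, and $1+a=\ln(1/\epsilon)/(1-4\epsilon)$. Then $\Prob(\Gamma_k\ge M_k)\ge1-\epsilon$.
\item Let $\xi$ be normal, $\epsilon\le\delta\le1/2$, and $a=t=z_\delta/z_\epsilon$. Then $\Prob(\Gamma_k\ge M_k)\ge1-\delta$.
\end{enumerate}
In particular, revenue adequacy of the administrator and cost recovery of every conventional and VRES generator hold in expectation, and each holds with the stated probability. The total surcharge is $(a+t)\Rtot$.
\end{theorem}

\begin{proof}
Since $\E(\xi)=0$ and $\widetilde R_k\ge R_k$, part (i) follows from~\eqref{eq:support}. Parts (ii)--(iv) are proved in Section~\ref{sec:admin} for the administrator, in Section~\ref{sec:vres} for the VRES generators, in Section~\ref{sec:conv} for the conventional generators, and in Section~\ref{sec:loads} for the loads.
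\end{proof}

Part (i) and Proposition~\ref{prop:exist} give the conclusion of Theorem~1 of \citet{shi2021} for the general model~\eqref{eq:cco}. A nodal payment for the controls takes the place of the generator-specific adders. In the model of that article, part (ii) applies to every account with $a=1$. In the local model with asymmetric errors, it applies with $a$ equal to the largest of the ratios $q(e_n)/q(-e_n)$ and $q(-e_n)/q(e_n)$, provided these quantiles are positive.

\subsection{Existence of Supporting Prices}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
(i) Let $S_k=\operatorname{conv}(\{x_k\}\cup P_k)$, a polytope of policies. Minimize~\eqref{eq:obj} over $\prod_kS_k$ subject to~\eqref{eq:balance}. The points of $S_k$ are $\theta_kx_k+y_k'$ with $\theta_k\in[0,1]$ and $y_k'\in(1-\theta_k)P_k$. Hence this is a linear program, with one more variable per account than the nominal model. Its feasible set is compact and contains $x$. By Lemma~\ref{lem:star}, it lies inside the feasible set of~\eqref{eq:cco}.

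Let $\hat x$ be an optimal solution. If $x$ is locally optimal for~\eqref{eq:cco}, it is locally optimal for the linear program, hence optimal, and we take $\hat x=x$. By linear programming duality, there are multipliers $\pi$ for~\eqref{eq:balance} such that $\hat x$ minimizes the Lagrangian
\[
-\sum_k\big(g_k(\tilde x_k^0)+\langle\kappa,D_k\tilde X_k\rangle\big)
\]
over $\tilde x\in\prod_kS_k$. The Lagrangian is separable, so $\hat x_k$ maximizes the $k$th summand over $S_k$. Since $S_k$ contains $P_k$, this gives~\eqref{eq:support} for $\hat x$.

(ii) Let $x$ be optimal, and fix $k$ and $y\in P_k$. For $\tau\in(0,1]$, replace $x_k$ by $(1-\tau)x_k+\tau y$. By Lemma~\ref{lem:star}, the result is feasible for the right-hand side $\tau b$, where
\[
b=\big(A_k(y-x_k^0),\ D_k(y-x_k^0),\ -D_kX_k\big).
\]
Thus $v(\tau b)\le v(0)+\tau(c_k(y)-c_k(x_k^0))$. If $\pi$ is marginal, dividing by $\tau$ and letting $\tau\downarrow0$ gives $\langle\pi,b\rangle\le c_k(y)-c_k(x_k^0)$. This is $g_k(y)\le g_k(x_k^0)+R_k$.
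\end{proof}

\subsection{Revenue Adequacy of the Administrator}
\label{sec:admin}

By \eqref{eq:Rtot} and~\eqref{eq:profit}, the surcharge collects $(a+t)\Rtot=\sum_k\widetilde R_k$. By~\eqref{eq:balance}, the administrator's profit is therefore
\[
\sum_k\widetilde R_k-\sum_{k\ne o}\big(\lambda^\top A_kx_k^0+\nu^\top D_kx_k(\xi)+\widetilde R_k\big)
=\widetilde R_o+\lambda^\top A_ox_o^0+\nu^\top D_ox_o(\xi)=\Gamma_o(\xi).
\]
If $X_o=0$, as in the local model, this profit is constant, and part (i) gives $\Gamma_o\ge M_o\ge0$ in every realization.

For the general case, let $k$ be the network or any other account that is not a delivery account. Define
\begin{equation}\label{eq:h}
h(\xi)=M_k-g_k(x_k(\xi))=h(0)+d^\top\xi.
\end{equation}
Apply linear programming duality to $\max_{y\in P_k}g_k(y)$. It shows that $M_k-g_k(y)$ is, identically in $y$, a non-negative combination of the slacks of the inequalities defining $P_k$. Substituting $y=x_k(\xi)$, we see that \emph{$h$ is a non-negative combination of the slacks of account $k$}.

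Inequality~\eqref{eq:support} says that $R_k\ge h(0)$. Since $\widetilde R_k\ge(1+a)R_k$, we obtain, for every $\xi$,
\begin{equation}\label{eq:key}
\Gamma_k(\xi)-M_k\ \ge\ (1+a)h(0)-h(\xi)\ =\ a\,h(0)-d^\top\xi.
\end{equation}
For $a=1$, the right side is $h(-\xi)$. This explains the factor two: a doubled payment covers the account at $\xi$ whenever its limits hold at $-\xi$.

For part (ii), Lemma~\ref{lem:add} shows that $h$ is safe, so $h(0)\ge q(-d)$. Then $a\,h(0)\ge a\,q(-d)\ge q(d)$, and the right side of~\eqref{eq:key} is safe. If the slacks of $k$ depend on one linear form, then $d$ is a multiple of that form.

For part (iii), Lemma~\ref{lem:lc} in Appendix~\ref{app:lc} gives $\Prob(h(\xi)\le(1+a)h(0))\ge1-\epsilon$. The claim follows from~\eqref{eq:key}.

For part (iv), let $\sigma$ be the standard deviation of $d^\top\xi$. By Lemma~\ref{lem:add}(c), $h(0)\ge z_\epsilon\sigma$. Hence $a\,h(0)\ge z_\delta\sigma$, and the right side of~\eqref{eq:key} is non-negative with probability at least $1-\delta$.

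\subsection{Cost Recovery of the VRES Generators}
\label{sec:vres}

The schedule account has no control. Its profit is constant, and by part (i) it is at least $M_k\ge0$. Cost recovery of the VRES generator at bus $n$ thus reduces to the claim for its delivery account $k$. For this account, $M_k=0$ and $g_k(w)=(\nu_n-C_n^w)w$.

Suppose that $\nu_n\le C_n^w$. Then the function~\eqref{eq:h} equals $(C_n^w-\nu_n)w(\xi)$, a non-negative multiple of a slack. The argument of Section~\ref{sec:admin} applies without change.

Suppose that $\nu_n>C_n^w$. Let $f(\xi)=(\nu_n-C_n^w)w(\xi)=f(0)+d^\top\xi$. This is a positive multiple of a slack, so it is safe. By~\eqref{eq:support}, $R_k\ge-f(0)$. Since $\widetilde R_k\ge(1-t)R_k$ and $t\le1$,
\begin{equation}\label{eq:key2}
\Gamma_k(\xi)\ \ge\ f(\xi)-(1-t)f(0)\ =\ t\,f(0)+d^\top\xi.
\end{equation}
For $t=1$, the right side is $f(\xi)$, which proves (ii) and (iii). For (iv), let $\sigma$ be the standard deviation of $d^\top\xi$. Then $f(0)\ge z_\epsilon\sigma$, so $t\,f(0)\ge z_\delta\sigma$, as required.

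\subsection{Cost Recovery of the Conventional Generators}
\label{sec:conv}

A conventional generator $i$ is not a delivery account, so Section~\ref{sec:admin} proves (ii)--(iv) for it. The bound $\Gamma_i\ge M_i$ is stronger than cost recovery. Indeed, $M_i$ is the largest profit that the generator could earn from energy alone. On the event $\Gamma_i\ge M_i$, it would not gain, even in hindsight, by giving up its balancing payment and choosing its own output.

\subsection{Consumers' Payments}
\label{sec:loads}

Section~\ref{sec:admin} also covers the load accounts, which completes the proof of Theorem~\ref{thm:main}. Compared with $a=t=0$, the total payment of the loads rises by
\[
(a+t)\Rtot-\sum_j(aR_j^++tR_j^-)\le(a+t)\Rtot
\]
in every realization. The same payments can give guarantees that hold for all generators and the administrator at once.

\begin{corollary}\label{cor:all}
Let $\pi$ support a feasible dispatch $x$.
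\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that $\xi$ is symmetric, all limits form one group, and $a=t=1$. Then $\Prob(\Gamma_k\ge M_k\text{ for all }k)\ge1-2\epsilon$.
\item In the setting of Theorem~\ref{thm:main}(iv), keep the payments of the loads, but pay each conventional and VRES account its realized cost plus $M_k$. Then all generators recover their costs in every realization, and the administrator has a non-negative profit with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) With probability at least $1-2\epsilon$, all limits hold at both $\xi$ and $-\xi$. On this event, the right sides of \eqref{eq:key} and~\eqref{eq:key2} are non-negative.

(ii) The administrator's profit becomes $M_o+\sum_k(\Gamma_k-M_k)$, where the sum omits the loads. Each term is affine in $\xi$. By Theorem~\ref{thm:main}(iv), its mean is at least $z_\delta$ times its standard deviation. The standard deviation is subadditive, so the sum has the same property.
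\end{proof}

The settlement in (ii) is still fixed in advance, but it is participant-specific. Moving the generators' risk to the administrator in this way is in the spirit of \citet{corywright2018}.

\section{Case Study}
\label{sec:case}

Consider the local model with one bus and a scalar error $\xi$. Assume that $\ell=q(-1)$ and $u=q(1)$ are positive. By Lemma~\ref{lem:add}, a limit satisfies its chance constraint exactly when it holds for all $\xi\in[-\ell,u]$.

There is a VRES generator with zero cost and forecast $W^f\ge\ell$, and a load $L>W^f+u$. Generator $G_1$ has unit cost $1$ and no reserve capacity. Generator $G_2$ has $C_2=C_2^u=C_2^d=C$, where $1<C<1+\ell/u$. Curtailment costs $V>C$, and all remaining capacities equal $L$. Put $\rho=(C-1)u$, so that $0<\rho<\ell$.

\begin{lemma}\label{lem:case}
In this market, the prices $\lambda=\nu=1$ and $\kappa=-\rho$ are marginal. An optimal dispatch exists. Every optimal dispatch has no curtailment, has $\Rtot=\rho$, and has realized total cost $L-W^f+\rho-C\xi$.
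\end{lemma}

\begin{proof}
Consider the dispatch
\[
p_1=L-W^f-u,\qquad w^{\sch}=W^f+u,\qquad r_2^u(\xi)=u-\xi,\qquad w(\xi)=W^f+\xi,
\]
with $l=L$ and all other variables zero. It is balanced and satisfies all limits on $[-\ell,u]$. We check that it maximizes $g_k(x_k^0)+R_k$ over the feasible policies of each account. Write $m+\beta\xi$ for the account's total output, or for its curtailment in the case of the load.
\begin{itemize}[nosep]
\item For $G_1$, the VRES schedule and the network, the value is always $0$.
\item For $G_2$, the value is $-(C-1)(m+\beta u)$, which is at most $0$.
\item For the load, the value is $-L-(V-C)m-(C-1)(m+\beta u)$. This is at most $-L$, with equality only if $m=\beta=0$.
\item For the VRES delivery, the spill is non-decreasing, so $\beta\le1$. The limit $w\le W$ at $\xi=-\ell$ gives $m\le W^f-\ell+\beta\ell$. The value therefore satisfies
\[
m-\rho\beta\le W^f-\ell+\beta(\ell-\rho)\le W^f-\rho,
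\]
with equality throughout only if $\beta=1$ and $m=W^f$.
\end{itemize}
The displayed dispatch attains all these bounds, so it minimizes the Lagrangian. By weak duality it is optimal, and $v(b)\ge v(0)+\langle\pi,b\rangle$ for all $b$.

Every optimal dispatch must attain the same bounds. Hence it has $s=0$ and $w=W$. The balance equations give $\beta=-1$ for $G_2$, so that its output is $u-\xi$. The output of $G_1$ is then $L-W^f-u$. This gives the stated cost. Finally, $R_k$ equals $\rho$ for $G_2$, $-\rho$ for the delivery account, and $0$ otherwise.
\end{proof}

Under Definition~\ref{def:scheme}, the load pays $L+(a+t)\rho$. The administrator and $G_1$ earn zero. Generator $G_2$ earns $(C-1)(au+\xi)$, and the VRES generator earns $W^f+\xi-(1-t)\rho$.

For a numerical instance, take one hour of operation, with costs of \$25 and \$30 per MWh for $G_1$ and $G_2$. Let $L=270$~MW, $W^f=80$~MW and $\epsilon=0.025$, and let $\xi$ be normal with standard deviation $12$~MW. Then $\ell=u\approx23.52$~MW and $\Rtot\approx\$117.60$. At marginal prices, the load pays \$6,750 and $G_2$ loses money with probability $1/2$. With $a=t=1$, the bill rises by about $3.5\%$, and that probability falls to $0.025$.

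\section{Comparison with Other Uncertainty Uniform Schemes}
\label{sec:lower}

Cost recovery is easy to obtain if the consumers can be charged without limit, so the size of the surcharge matters. We now show that other schemes cannot reduce it in the worst case.

Take the market of Section~\ref{sec:case} with $W^f=\ell$. The load is never curtailed in an optimal dispatch. Hence any linear prices and lump sums fixed in advance give the load a constant bill, and give the generators payments that are affine in $\xi$. This is true even if the prices differ between participants, and it includes the scheme of \citet{shi2021}. The bill at the marginal prices of Lemma~\ref{lem:case} is $L$, and below $\Rtot$ is evaluated at those prices.

\begin{theorem}\label{thm:lower}
In this market, consider any settlement of an optimal dispatch in which the load pays a constant amount $L+S$. Let $0<\delta<1/2$, and suppose that one of the following holds:
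\begin{enumerate}[label=(\alph*),nosep]
\item the generators and the administrator simultaneously have non-negative profits with probability at least $1-\delta$;
\item all payments are affine in $\xi$, and each generator and the administrator has a non-negative profit with probability at least $1-\delta$.
\end{enumerate}
Then the following bounds hold.
\begin{enumerate}[label=(\roman*)]
\item If $\delta=\epsilon$, then $S\ge(1+\ell/u)\Rtot$. For symmetric errors, this is $S\ge2\Rtot$.
\item If $\delta=\epsilon<1/4$ and $1-\xi$ is a standard exponential variable, then $S\ge\ln(1/\epsilon)\Rtot$.
\item If $\xi$ is normal, then
\[
\frac{S}{\Rtot}\ge1+\frac{Cz_\delta-z_\epsilon}{(C-1)z_\epsilon}.
\]
The right side tends to $2z_\delta/z_\epsilon$ as $C\uparrow2$. If $\delta<\epsilon$, it tends to infinity as $C\downarrow1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The profits of the generators and the administrator add up to the bill minus the total cost. By Lemma~\ref{lem:case}, this sum is $S+\ell-\rho+C\xi$. It is non-negative with probability at least $1-\delta$. This is clear in case (a). In case (b), it follows from Lemma~\ref{lem:add}(b) with $\delta$ in place of $\epsilon$. Writing $\ell_\delta=\min\{z:\Prob(-\xi\le z)\ge1-\delta\}$, we get
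\begin{equation}\label{eq:lower}
S\ge\rho-\ell+C\ell_\delta.
\end{equation}
Recall that $\Rtot=\rho=(C-1)u$. For $\delta=\epsilon$, the right side of~\eqref{eq:lower} is $\rho+(C-1)\ell=(1+\ell/u)\rho$, which proves (i).

In (ii), we have $\ell=\ln(1/\epsilon)-1>0$ and $u=1+\ln(1-\epsilon)\in(0,1)$. Hence $1+\ell/u\ge\ln(1/\epsilon)$.

In (iii), we have $\ell=u=z_\epsilon\sigma$ and $\ell_\delta=z_\delta\sigma$, where $\sigma$ is the standard deviation of $\xi$. Dividing~\eqref{eq:lower} by $\rho$ gives the claim.
\end{proof}

Part (i) matches Theorem~\ref{thm:main}(ii) whenever $a=\ell/u\ge1$. Every ratio $a\ge1$ occurs. To see this, place mass $p$ at each of $-a$ and $1$, and mass $1-2p$ at $p(a-1)/(1-2p)$. The mean is zero, and $\ell=a$ and $u=1$ when $p<1/2$ is close enough to $1/2$. Thus the factor $1+a$ is exact for every $a\ge1$, and no single factor works for all error distributions.

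The distribution in part (ii) is log-concave. With Theorem~\ref{thm:main}(iii), this places the best factor for log-concave errors between $\ln(1/\epsilon)$ and $\ln(1/\epsilon)/(1-4\epsilon)$. Part (iii) matches both Theorem~\ref{thm:main}(iv) and Corollary~\ref{cor:all}(ii). It also shows that, with the bill held at its marginal-price level, no confidence above $1/2$ can be guaranteed for normal errors.

\section{Final Remarks}
\label{sec:final}

Under Assumption~\ref{as:off}, revenue adequacy and cost recovery in expectation follow from one fact: moving a policy towards a fixed feasible action preserves the chance constraints. Under the distributional conditions of Theorem~\ref{thm:main}, the chance constraints also limit how far a profit can fall below its mean. A markup on the balancing payments alone then protects realized profits.

The results have several limitations. For $a>0$, a seller may wish to supply more balancing service than it is assigned, so the scheme is not a competitive equilibrium in the controls. We do not study strategic offers. As in \citet{shi2021}, profits are evaluated along the affine policies even in realizations where a limit is violated. Our benchmark is the consumers' bill at supporting prices. The scheme of \citet{shi2021} can produce a lower bill by paying the VRES generators less, as it does in that article's case study. The lower bounds are worst-case statements for a cost-minimizing dispatch, and a particular market may need a smaller surcharge.

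Appendix~\ref{app:ext} gives weaker statements for quadratic costs and for commitment decisions. We do not know the optimal surcharge in either case.

\appendix

\section{Log-Concave Forecast Errors}
\label{app:lc}

Lemma~\ref{lem:add} does not cover sums of safe functions under a general log-concave distribution. The next lemma bounds the upper quantile of such a sum directly. It passes through a lower-tail integral, which is the conditional value-at-risk \citep{rockafellar2000} up to sign and scale.

We use two standard consequences of the theorem of \citet{prekopa1973} that marginals of log-concave functions are log-concave. First, an affine function of a log-concave vector is almost surely constant or has a log-concave density. Second, if $F$ is the distribution function of a log-concave density, then $F$ and $1-F$ are log-concave. Let $Q=F^{-1}$ on $(0,1)$. Inverting the increasing functions $\ln F$ and $-\ln(1-F)$ shows that
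\begin{equation}\label{eq:shape}
r\mapsto Q(e^{r})\text{ is convex for }r<0,\qquad r\mapsto Q(1-e^{-r})\text{ is concave for }r>0.
\end{equation}

\begin{lemma}\label{lem:lc}
Let $\xi$ be log-concave with mean zero, and let $\epsilon<1/4$. If $h$ is a non-negative combination of safe affine functions, then
\[
\Prob\left(h(\xi)\le\frac{\ln(1/\epsilon)}{1-4\epsilon}\,h(0)\right)\ge1-\epsilon.
\]
\end{lemma}

\begin{proof}
Put $\eta=e\epsilon$, where $e$ is Euler's number, so that $\eta+\epsilon<4\epsilon<1$. For an affine function $f$, let $Q_f$ be the quantile function of $f(\xi)$, and define
\[
I(f)=\int_0^\eta Q_f(p)\,dp=\min\big\{\E(f(\xi)\chi):0\le\chi\le1,\ \E(\chi)=\eta\big\}.
\]
The minimum is over random variables $\chi$, and it is attained by putting the weight on the lowest values of $f(\xi)$. The second expression shows that $I$ is superadditive and positively homogeneous.

Let $f$ be safe. If $f(\xi)$ is almost surely constant, then $I(f)\ge0$. Otherwise $Q_f(\epsilon)\ge0$. Let $U$ be uniform on $(0,\eta)$, so that $\E(\ln U)=\ln\eta-1=\ln\epsilon$. By~\eqref{eq:shape} and Jensen's inequality,
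\[
I(f)=\eta\,\E(Q_f(U))\ge\eta\,Q_f(\epsilon)\ge0.
\]
It follows that $I(h)\ge0$.

If $h(\xi)$ is almost surely constant, it equals $h(0)\ge0$, and the claim holds because the factor exceeds $1$. Otherwise, define $\varphi(r)=Q_h(1-(1-\eta)e^{-r})$ for $r\ge0$. This function is non-decreasing, and it is concave by~\eqref{eq:shape}. Moreover, $\varphi(0)=Q_h(\eta)\ge0$, because $I(h)\ge0$.

Let $r_0=\ln((1-\eta)/\epsilon)>0$. Then $\varphi(r_0)=Q_h(1-\epsilon)\ge0$ and $\varphi(r)\ge\varphi(r_0)\min\{r/r_0,1\}$. Therefore
\begin{align*}
h(0)=\E(h(\xi))&=I(h)+(1-\eta)\int_0^\infty\varphi(r)e^{-r}\,dr
\ \ge\ (1-\eta)\,\frac{1-e^{-r_0}}{r_0}\,\varphi(r_0)\\
&=\frac{1-\eta-\epsilon}{r_0}\,Q_h(1-\epsilon)
\ \ge\ \frac{1-4\epsilon}{\ln(1/\epsilon)}\,Q_h(1-\epsilon).\qedhere
\end{align*}
\end{proof}

\section{Quadratic Costs and Commitment Decisions}
\label{app:ext}

Let $T(y)=p+r^u-r^d$ be the total output of a conventional generator under the action $y$. Suppose that generator $i$ has cost $c_i(y)+\gamma_iT(y)^2$ with $\gamma_i\ge0$, and that \eqref{eq:obj} is replaced by the resulting expected cost. Doubling still gives cost recovery, with a weaker probability bound.

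\begin{proposition}
Let Assumption~\ref{as:off} hold, let $\xi$ have finite second moments, and let $x$ be locally optimal. There are prices $\pi$ such that the payments of Definition~\ref{def:scheme} have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item The conclusions of Theorem~\ref{thm:main} hold for the network, VRES and load accounts.
\item Every conventional generator recovers its cost in expectation.
\item Let $\xi$ be symmetric and $a=t=1$. A conventional generator whose limits lie in one group, or whose slacks depend on one linear form, recovers its cost with probability at least $1-2\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $T(x_i(\xi))$. Define the linear cost $\hat c_i(y)=c_i(y)+2\gamma_i\mu_iT(y)$. In this proof, a hat marks a quantity computed with these costs.

The expected cost is differentiable, and $x$ minimizes it locally over the convex feasible set of the linear program in Proposition~\ref{prop:exist}. Hence $x$ minimizes its linearization at $x$ over that set. The derivative of generator $i$'s expected cost takes the value $\hat c_i(y)$ on a constant policy $y$, and the value $\hat c_i(x_i^0)+2\gamma_i\sigma_i^2$ on $x_i$. The duality argument of Proposition~\ref{prop:exist} thus gives prices with
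\[
\hat g_i(x_i^0)+R_i\ge\widehat M_i+2\gamma_i\sigma_i^2
\]
for each generator, and with~\eqref{eq:support} for the other accounts. These prices support $x$ for the linear costs, which proves (i).

Since $2\mu_i-T(x_i(\xi))=T(x_i(-\xi))$, the true profit of generator $i$ is
\[
\widehat\Gamma_i(\xi)+\gamma_i\,T(x_i(\xi))\,T(x_i(-\xi)).
\]
Its mean is at least $2\gamma_i\sigma_i^2+\gamma_i(\mu_i^2-\sigma_i^2)\ge0$, which proves (ii).

For (iii), suppose that the limits of $i$ hold at both $\xi$ and $-\xi$. Then the first term is non-negative by~\eqref{eq:key}, and the second is a product of non-negative numbers. If the limits lie in one group, this event has probability at least $1-2\epsilon$ by symmetry. If the slacks depend only on $d^\top\xi$, then by Lemma~\ref{lem:add} the event contains $\{|d^\top\xi|\le q(d)\}$, which has probability at least $1-2\epsilon$.
\end{proof}

Finally, consider linear costs with binary commitment decisions made at the scheduling stage. Following \citet{oneill2005}, fix the commitments at their optimal values. A committed generator then has a constant term in its cost, and its polytope $P_i$ may exclude $0$ because of a minimum output. For conventional generators, the proofs of Proposition~\ref{prop:exist} and of parts (i)--(iv) of Theorem~\ref{thm:main} use only that $c_i$ is affine and that $P_i$ is a non-empty polytope. These statements therefore remain valid, but $M_i$ may now be negative. Paying $M_i^-$ to generator $i$ at the scheduling stage, and adding $\sum_iM_i^-$ to the surcharge, restores cost recovery with the same probabilities and leaves the administrator's profit unchanged. These payments are participant-specific, and we do not claim that they are minimal.

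\end{document}
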